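\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\HS}{\mathrm{HS}}

\title[Interpolation with the uniform random forest kernel]{Minimax rates by interpolation with the uniform random forest kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62G08; Secondary: 62G20, 46E22}
\keywords{Kernel random forests, reproducing kernel spaces, interpolation, minimax rates}

\begin{document}

\begin{abstract}
Kernel random forests (KeRF) average the responses with weights given by the probability that two points share a leaf. For uniform trees, the known rates of convergence are far from the minimax rate. We use the same kernel in another way, taking the function of least norm in its reproducing kernel Hilbert space that passes through all the noisy observations. In every fixed dimension $d\ge2$, this interpolant converges at a polynomial rate when the depth lies in an explicit window. For Lipschitz regression functions and $d\ge24$, it attains the minimax rate $n^{-2/(d+2)}$ up to a logarithmic factor. The same holds for the exact connection function of the uniform forest when $d\ge41$, and in every dimension $d\ge2$ when the depth of each tree is drawn at random. No penalty is used. The regularization comes from the leaves that contain a single observation.
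\end{abstract}

\maketitle

\section{Introduction}

Random forests, introduced by Breiman \cite{Br}, predict by averaging many randomized regression trees. Much of their theory concerns trees that are grown without looking at the data. In the two basic models, every cell is cut along a random coordinate until a fixed depth $k$ is reached. The \emph{centered} forest cuts at the midpoint, and the \emph{uniform} forest cuts at a uniform position \cite{BDL,AG}. Biau \cite{Bia} obtained a rate of convergence for the centered forest. Klusowski \cite{Kl} sharpened it and showed that the model misses the minimax rate $n^{-2/(d+2)}$ for Lipschitz functions of $d$ variables. That rate is reached by Mondrian forests \cite{MGS}, whose splitting rule keeps the cells well shaped.

Every forest has a kernel, namely the probability that two points fall in the same leaf \cite{Br0}. Scornet \cite{S} defined KeRF as the average of the responses weighted by this kernel. Iakovidis and Arcozzi \cite{IA} improved his rates. For the uniform KeRF they obtained
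\[
n^{-2/(3d\log 2+2)}\log n ,
\]
whose exponent is less than half the minimax one when $d$ is large. They pointed out that convergence is not known when the uniform KeRF interpolates the data, and they described the reproducing kernel Hilbert space (RKHS) of the centered kernel. This suggests asking what can be achieved by interpolating in the RKHS of a forest.

Earlier work gives little reason to expect a good rate. With about one observation per leaf, the known rates of the centered KeRF are logarithmic \cite{ABS,IA2}. In fixed dimension, least-norm interpolation with standard kernels is inconsistent \cite{RZ,Bu,BBP}. This includes the Laplace kernel, which is the kernel of the Mondrian forest \cite{Bal}. Positive results rely on kernels designed for the purpose, such as singular weights \cite{BRT,WS}. The closest one is due to Haas, Holzm\"uller, von Luxburg and Steinwart \cite{HHLS}, who obtain nearly optimal rates by adding to a smooth kernel a narrow spike that imitates a ridge penalty. For kernels built from random trees, McCartan and Huang \cite{MH} and Mahler \cite{Ma} have recently proved rates under mixed smoothness, with an explicit penalty.

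We show that the uniform forest kernel needs neither a spike nor a penalty. Let $K_k^{Un}$ be the connection function of the uniform forest of depth $k$ on $[0,1]^d$. We treat two kernels together, indexed by $\beta\in\{1,2\}$:
\[
K^{(1)}_k(x,x')=K_k^{Un}(0,|x-x'|),\qquad K^{(2)}_k(x,x')=K_k^{Un}(x,x').
\]
The first is the translation invariant kernel of the uniform KeRF of \cite{S,IA}, with the absolute value taken coordinatewise. The second is the exact kernel of the forest. Given a kernel $K$ with RKHS $H_K$, our estimator is
\[
\hat m_n=\operatorname{argmin}\bigl\{\|f\|_K:\ f\in H_K,\ f(X_i)=Y_i\text{ for }i=1,\dots,n\bigr\}.
\]
We assume throughout that $d\ge2$, that $X$ has a bounded density, and that $Y=m(X)+\epsilon$, where the noise is conditionally centered and has bounded conditional variance. The function $m$ belongs to the H\"older ball $\mathcal C^s(L)$, with $0<s\le2$, and $\|\cdot\|$ is the $L^2$ norm for the law of $X$ (see Section \ref{SecNot}). The minimax rate for this problem is $n^{-2s/(2s+d)}$ \cite{St}. In the theorems below, $\hat m_n$ exists almost surely for large $n$, and the constants are uniform over $m\in\mathcal C^s(L)$.

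\begin{theorem}\label{ThmMain}
Let $K=K_k^{(1)}$ and $d\ge24s$, or let $K=K^{(2)}_k$ and $d\ge41s$. There is a depth $k$ of order $\log n$, given in \eqref{eqDepth}, such that for all large $n$
\[
\E\|\hat m_n-m\|^2\le C\,n^{-\frac{2s}{2s+d}}(\log n)^{2s+1}.
\]
\end{theorem}

Without the condition $d\ge24s$ or $d\ge41s$, there is still a window of depths in which the rate is polynomial. Its upper end is sharp.

\begin{theorem}\label{ThmWindow}
Let $K=K_k^{(\beta)}$ and $k/\log n\to\kappa$.
\begin{enumerate}
\item[(i)] If $\beta<\kappa<1/\log(1+1/\beta)$, there is $\alpha>0$ such that $\E\|\hat m_n-m\|^2\le Cn^{-\alpha}$ for all large $n$.
\item[(ii)] If $\kappa>1/\log(1+1/\beta)$, then $\E\|\hat m_n\|^2\to0$. Hence $\hat m_n$ is inconsistent unless $\|m\|=0$.
\end{enumerate}
\end{theorem}

The window runs from $\log n$ to $\log_2n$ for the first kernel, and from $2\log n$ to $\log_{3/2}n$ for the second. The minimax rate can also be reached in low dimension, if each tree is stopped at a uniformly random depth as in the construction of Davies and Ghahramani \cite{DG}.

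\begin{theorem}\label{ThmRandom}
Let $d\ge2s$ and $K=\frac1k\sum_{j=1}^kK_j^{(\beta)}$, where $k=\lceil n^{2s/(2s+d)}\rceil$. Then, for all large $n$,
\[
\E\|\hat m_n-m\|^2\le C\,n^{-\frac{2s}{2s+d}}(\log n)^{s+3}.
\]
\end{theorem}

The reason for the window is that the cell of a given point has typical volume about $e^{-k/\beta}$, whereas its mean volume is of the much larger order $(1+1/\beta)^{-k}$. In the window, $1/n$ lies between the two. Most trees then isolate a given observation, which acts as a ridge penalty. The rare large cells still have enough weight to represent $m$ with a small norm. For centered trees all cells have the same volume, and there is no such gap. The general principle that part of a kernel can act as a penalty comes from the theory of benign overfitting \cite{BLLT,BMR}. Wyner et al.\ \cite{WOBM} proposed a similar picture for tree ensembles on empirical grounds.

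In Section \ref{SecProofs} we prove a risk bound for general random partition kernels and deduce the three theorems. In Section \ref{SecRates} we compare the rates, show that the window requires a restriction on the dimension for the minimax rate, and obtain the same rates for a boosting procedure that is never stopped. The final section proves the estimates on the two kernels.

\section{Notation}\label{SecNot}

The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. The law $\mu$ of $X$ has a density at most $B$ on $[0,1]^d$. The noise satisfies $\E[\epsilon\mid X]=0$ and $\E[\epsilon^2\mid X]\le\sigma^2$. The ball $\mathcal C^s(L)$ consists of the functions with $\|m\|_\infty\le L$ such that $m$ is $s$-H\"older with constant $L$ if $s\le1$, and $\nabla m$ is $(s-1)$-H\"older with constant $L$ if $s>1$.

We write $|A|$ for the volume of a set, and $|y|$ and $|y|_\infty$ for the Euclidean and maximum norms of a vector. Positive constants $c,C$ may depend on $d,s,L,B,\sigma$ and on the fixed parameters of a statement, but not on $n$ or $k$.

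\subsection{Random partition kernels}
Let $\mathcal P$ be a random finite partition of $[0,1]^d$, independent of the data, and let $A(x)$ be the cell containing $x$. The \emph{connection function} of $\mathcal P$ is $K(x,x')=\PP(x'\in A(x))$. We assume it to be continuous, as it is in all our examples. It satisfies $K(x,x)=1$ and
\begin{equation}\label{eqForm}
\sum_{i,j}a_ia_jK(x_i,x_j)=\E\sum_{A\in\mathcal P}\Bigl(\sum_{i:\,x_i\in A}a_i\Bigr)^2 .
\end{equation}
Thus $K$ is positive semidefinite, $H_K$ is separable, and $\|f\|_\infty\le\|f\|_K$. For any random coefficients $c_A$ attached to the cells,
\begin{equation}\label{eqRep}
g(x)=\E\, c_{A(x)}\ \text{ for all }x\quad\Longrightarrow\quad\|g\|_K^2\le\E\sum_{A\in\mathcal P}c_A^2 .
\end{equation}
Indeed, by Cauchy--Schwarz, $(\sum_ia_ig(x_i))^2$ is at most $\E\sum_Ac_A^2$ times the form \eqref{eqForm}.

Let $G=(K(X_i,X_j))_{i,j}$ and $\kk(x)=(K(x,X_i))_i$. When $G$ is invertible, the least-norm interpolant of $y\in\mathbb R^n$ is
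\[
Ty=\kk(\cdot)^\top G^{-1}y,\qquad\text{with}\quad \|Ty\|_K^2=y^\top G^{-1}y .
\]
For a function $f$, we write $Tf$ for the interpolant of $(f(X_i))_i$. On $H_K$ this is an orthogonal projection. We denote by $\|T\|_\HS$ the Hilbert--Schmidt norm of $T:\mathbb R^n\to L^2(\mu)$.

\subsection{The uniform kernels}
We first define random partitions $\mathcal P_j$ of $[0,1]$, with cells $I_j(x)$. The partition $\mathcal P_0$ is trivial. Let $U,U_1,U_2,\dots$ be independent and uniform on $(0,1)$.
\begin{itemize}
\item For $\beta=2$, we obtain $\mathcal P_j$ by cutting every cell of $\mathcal P_{j-1}$ at a uniform position.
\item For $\beta=1$ and $j\ge1$, we cut $[0,1]$ along a uniformly shifted grid of mesh $W=U_1\cdots U_{j-1}$. This is a case of random binning \cite{RR}. The cell $I_j(x)$ is distributed as $[0,1]\cap(x-UW,\,x+(1-U)W]$.
\end{itemize}
For $\beta=1$, two points at distance $u$ share a cell with probability
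\[
\PP(U_1\cdots U_j>u)=1-u\sum_{i=0}^{j-1}\frac{(-\log u)^i}{i!}.
\]

In dimension $d$, we draw $(j_1,\dots,j_d)$ from the multinomial law with $k$ trials and equal probabilities. We let $\mathcal P$ be the product of independent partitions distributed as $\mathcal P_{j_1},\dots,\mathcal P_{j_d}$. Its connection function is $K_k^{(\beta)}$. For $\beta=1$, this is Scornet's formula \cite[Proposition 6]{S}. For $\beta=2$, the cell $A(x)$ has the law of the leaf of $x$ in a uniform tree, as one sees by conditioning on the coordinates cut along the path of $x$.

\subsection{Splines and exponents}
For a dyadic mesh $\ell\in\{1/2,1/4,\dots\}$, the \emph{nodes} are the points of $\ell\mathbb Z^d\cap[0,1]^d$. Let $\mathcal S_\ell$ be the space of continuous functions that are multilinear on each cube of this grid, and let $Q_\ell m\in\mathcal S_\ell$ agree with $m$ at the nodes. Linear interpolation in one variable at a time gives
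\begin{equation}\label{eqApprox}
\|Q_\ell m\|_\infty\le L,\qquad\|m-Q_\ell m\|_\infty\le C\ell^s\qquad(m\in\mathcal C^s(L)).
\end{equation}
We set
\[
J(z)=z-1-\log z,\qquad\Psi(z)=\frac z\beta+J(z),\qquad z(\ell)=\frac{\beta d\log(1/\ell)}k,
\]
\[
\Gamma(\ell)=k^{d/2}e^{k\Psi(z(\ell))}=k^{d/2}\ell^{-d}e^{kJ(z(\ell))}.
\]
Three values $z_*\le z_0<z_1$ will be used:
\[
z_*=\frac\beta{\beta+1},\qquad z_0=\begin{cases}1/2&(\beta=1),\\ 7/10&(\beta=2),\end{cases}\qquad z_1=\frac{2\beta}{2\beta+1}.
\]
The function $\Psi$ is convex. On $[z_*,1]$ it increases from $\log(1+1/\beta)$ to $1/\beta$.

\section{Proofs of the main theorems}\label{SecProofs}

\begin{definition}
Let $\delta\in(0,1]$ and $\rho>0$. A random partition is \emph{$(\delta,\rho)$-isolating} if, for every point $x$ and every finite set $S$ in $[0,1]^d$,
\[
\PP(A(x)\cap S=\emptyset)\ge\delta\prod_{x'\in S}\min\Bigl(1,\frac{|x'-x|_\infty}\rho\Bigr).
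\]
\end{definition}

We need three facts about the partitions of depth $k$ defined above. They are proved in Section \ref{SecKernel}.

\begin{proposition}\label{PropVol}
For $0<\theta\le1$ and every $x$, we have $\E|A(x)|^\theta\le(4/\theta)^d(1+\theta/\beta)^{-k}$.
\end{proposition}

\begin{proposition}\label{PropIso}
Let $0<\gamma<1/\beta$. For large $k$, the partition is $(\delta,\rho)$-isolating with $\delta=8^{-d}/2$ and $\rho^d=e^{-\gamma k}$.
\end{proposition}

\begin{proposition}\label{PropSpline}
Let $K=K_k^{(\beta)}$ with $k$ large, and let $g\in\mathcal S_\ell$ with $z_*\le z(\ell)\le2$.
\begin{enumerate}
\item[(i)] If $z(\ell)\ge z_0$, or if $g$ vanishes at the nodes within distance $\sqrt\ell$ of the boundary, then $\|g\|_K^2\le C\,\Gamma(\ell)\|g\|_\infty^2$.
\item[(ii)] If $g$ vanishes at the nodes outside $[1/4,3/4]^d$, then $\|g\|_K^2\le C\,\Gamma(\ell)\int g^2dx$.
\end{enumerate}
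\end{proposition}

\subsection{A risk bound for random partition kernels}
In this subsection, $K$ is the connection function of any $(\delta,\rho)$-isolating partition with $n\rho^d\le1$. Constants may depend on $\delta$, but not otherwise on the partition. Given the sample, let $D_i$ be the probability that $X_i$ is the only observation in its cell.

\begin{lemma}\label{LemIso}
We have $G\succeq\operatorname{diag}(D_1,\dots,D_n)$. Moreover, for $0<q<d$,
\[
\E[D_i^{-q}\mid X_i]\le C,\qquad\E[D_i^{-q}\one_{D_i<\delta}]\le Cn\rho^d .
\]
In particular, $G$ is almost surely invertible.
\end{lemma}

\begin{proof}
For the first claim, keep in \eqref{eqForm} only the cells that contain exactly one observation. Next, $D_i\ge\delta\Pi$, where $\Pi=\prod_{j\ne i}\min(1,|X_j-X_i|_\infty/\rho)$. Given $X_i$, the factors are independent, so
\[
\E[\Pi^{-q}\mid X_i]\le\Bigl(1+\frac{d}{d-q}B(2\rho)^d\Bigr)^{n-1}\le1+Cn\rho^d .
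\]
Finally, $D_i<\delta$ implies $\Pi<1$, and
\[
\E[\Pi^{-q}\one_{\Pi<1}]=\E\Pi^{-q}-1+\PP(\Pi<1)\le Cn\rho^d.\qedhere
\]
\end{proof}

The next lemma is a standard step in the analysis of kernel ridge regression (see, for instance, \cite{RCR}). It uses the following form of Bernstein's inequality \cite[Theorem 7.7.1]{Tr}. Let $Z_i\preceq I$ be independent, centered, symmetric random matrices with $\sum_i\E Z_i^2\preceq V$, and let $v=\lambda_{\max}(V)$. Then, for $t\ge\sqrt v+1/3$,
\begin{equation}\label{eqBern}
\PP\Bigl(\lambda_{\max}\Bigl(\sum_iZ_i\Bigr)\ge t\Bigr)\le\frac{4\operatorname{tr}V}v\exp\Bigl(-\frac{t^2/2}{v+t/3}\Bigr).
\end{equation}

\begin{lemma}\label{LemSamp}
Let $\Lambda$ be the smallest number such that
\[
\|f\|^2\le\Lambda\Bigl(\sum_{i=1}^nf(X_i)^2+\|f\|_K^2\Bigr)\qquad\text{for all }f\in H_K .
\]
Then $(\E\Lambda^3)^{1/3}\le C\log n/n$ for $n\ge2$.
\end{lemma}

\begin{proof}
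Put $\lambda=40\log n/n$. Since $\Lambda\le1$, it suffices to show that $\PP(\Lambda>\lambda)\le n^{-3}$ for large $n$.

Equip a finite dimensional subspace of $H_K$ with the squared norm $\|f\|^2+\lambda\|f\|_K^2$. Evaluation at $X_i$ is represented by a vector $\xi_i$ with $|\xi_i|^2\le1/\lambda$. The matrix $\Sigma=\E\xi_i\xi_i^\top$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le1/\lambda$. Let $Z_i=\Sigma-\xi_i\xi_i^\top$, so that $\E Z_i^2\preceq\Sigma/\lambda$. We apply \eqref{eqBern} with $t=n/2$ and $V=n\Sigma'/\lambda$, where $\Sigma'$ is obtained from $\Sigma$ by raising one largest eigenvalue to $1$. Outside an event of probability at most $8\lambda^{-1}e^{-n\lambda/10}\le n^{-3}$, every $f$ in the subspace satisfies
\[
\|f\|^2\le\frac2n\sum_if(X_i)^2+\lambda\|f\|_K^2 .
\]
The event that this fails increases with the subspace. We conclude by taking an increasing sequence of subspaces with dense union.
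\end{proof}

\begin{proposition}\label{PropRisk}
For $v>0$, let $p(v)=\sup_x\E\sqrt{\min(1,|A(x)|/v)}$. For $n\ge3$, every $g\in H_K$ and every $v>0$,
\begin{align*}
\E\|\hat m_n-m\|^2\le{}&C\log n\Bigl(\|m-g\|^2+\frac{\|g\|_K^2}n\Bigr)\\
&+C\sigma^2\Bigl(p(v)+nv\,p(v)^2+(n\rho^d)^{2/3}\log n\Bigr).
\end{align*}
\end{proposition}

\begin{proof}
Given the design, the errors are independent and centered. Hence
\begin{equation}\label{eqBV}
\E\|\hat m_n-m\|^2\le\E\|Tm-m\|^2+\sigma^2\E\|T\|_\HS^2,
\end{equation}
with equality when $\E[\epsilon^2\mid X]=\sigma^2$. By Lemma \ref{LemIso} and $D_i\le1$,
\begin{equation}\label{eqStable}
\|Ty\|^2\le\Lambda\bigl(|y|^2+y^\top G^{-1}y\bigr)\le2\Lambda\sum_i\frac{y_i^2}{D_i}.
\end{equation}
Removing $X_i$ from the sample can only increase $\Lambda$. H\"older's inequality and the two lemmas, with $q=3/2<d$, therefore give
\begin{equation}\label{eqLD}
\E[\Lambda/D_i\mid X_i]\le C\log n/n .
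\end{equation}

\emph{The bias.} The function $g-Tg$ vanishes on the sample and has RKHS norm at most $\|g\|_K$. Thus $\|g-Tg\|^2\le\Lambda\|g\|_K^2$. By \eqref{eqStable} and \eqref{eqLD}, we also have $\E\|T(m-g)\|^2\le C\log n\,\|m-g\|^2$. The identity
\[
Tm-m=(Tg-g)+T(m-g)-(m-g)
\]
gives the first line of the bound.

\emph{The variance: small eigenvalues.} Let $u_a$ be an orthonormal basis of eigenvectors of $G$, with eigenvalues $\nu_a$. Then $\|T\|_\HS^2=\sum_a\|Tu_a\|^2$. By Lemma \ref{LemIso} and the min-max principle, the ordered $\nu_a$ dominate the ordered $D_i$. The function $\nu\mapsto\nu^{-1}\one_{\nu<\delta}$ is nonincreasing, so the first inequality in \eqref{eqStable} gives
\[
\sum_{\nu_a<\delta}\|Tu_a\|^2\le2\Lambda\sum_{\nu_a<\delta}\frac1{\nu_a}\le2\Lambda\sum_i\frac{\one_{D_i<\delta}}{D_i}.
\]
By H\"older's inequality and the two lemmas, the expectation is at most $C(n\rho^d)^{2/3}\log n$.

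\emph{The variance: large eigenvalues.} Write $K=K_>+K_\le$, where
\[
K_>(x,x')=\PP(x'\in A(x),\ |A(x)|>v),
\]
and split $\kk=\kk_>+\kk_\le$ accordingly. Both kernels are positive semidefinite, as in \eqref{eqForm}. Since $Tu_a=\nu_a^{-1}\kk(\cdot)^\top u_a$,
\[
\sum_{\nu_a\ge\delta}(Tu_a)(x)^2\le\frac2\delta\,\kk_>(x)^\top G^{-1}\kk_>(x)+\frac2{\delta^2}|\kk_\le(x)|^2 .
\]
Cauchy--Schwarz gives $(y^\top\kk_>(x))^2\le K_>(x,x)\,y^\top Gy$ for every $y$. Taking $y=G^{-1}\kk_>(x)$, we find
\[
\kk_>(x)^\top G^{-1}\kk_>(x)\le K_>(x,x)\le p(v).
\]
For the other term, let $A,A'$ be independent copies of $A(x)$. Since $|A\cap A'|\le\sqrt{|A||A'|}$,
\[
\E|\kk_\le(x)|^2\le nB\,\E\bigl[|A\cap A'|\one_{|A|\le v}\one_{|A'|\le v}\bigr]\le nBv\,p(v)^2 .
\]
Integration in $x$ completes the proof.
\end{proof}

\subsection{The three theorems}
Let $z_1\le z<1$ and $\theta=\beta(1/z-1)\in(0,1/2]$. Since $\sqrt{\min(1,u)}\le u^\theta$, Proposition \ref{PropVol} gives, for the partition of depth $k$,
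\begin{equation}\label{eqChernoff}
p(e^{-kz/\beta})\le(4/\theta)^de^{k(1-z)}z^k=(4/\theta)^de^{-kJ(z)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
The function $J(z)/z$ decreases from $\infty$ to $0$ on $(0,1)$. Define $\zeta\in(0,1)$ by
\[
\beta J(\zeta)/\zeta=2s/d .
\]
At $z=\beta\Psi(z_0)$ we have the following values:
\begin{align*}
\beta=1:&\qquad z=0.6931\ldots,\qquad\beta J(z)/z=0.0860\ldots>2/24,\\
\beta=2:&\qquad z=0.8133\ldots,\qquad\beta J(z)/z=0.0490\ldots>2/41.
\end{align*}
The assumption on $d$ therefore implies
\begin{equation}\label{eqZeta}
\zeta>\beta\Psi(z_0)>z_1 .
\end{equation}

\emph{The depth.} Let $h$ be the largest dyadic mesh not exceeding $n^{-1/(2s+d)}\log n$, and let $\tau=\beta d\log(1/h)$. We choose
\begin{equation}\label{eqDepth}
k=\max\bigl\{j\in\mathbb N:\ j\ge\tau,\ e^{jJ(\tau/j)}\le nh^d(\log n)^{-d/2}\bigr\}.
\end{equation}
The derivative of $jJ(\tau/j)$ with respect to $j$ is $\log(j/\tau)$. It follows that $k\asymp\log n$ and that $e^{kJ(z(h))}\asymp nh^d(\log n)^{-d/2}$, where $z(h)=\tau/k$. Taking logarithms and dividing by $\tau$ shows that $z(h)\to\zeta$. Consequently,
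\begin{equation}\label{eqScales}
\Gamma(h)\asymp n,\qquad n=e^{k\Psi(\zeta)+o(k)},\qquad n^{-\frac{2s}{2s+d}}=e^{-kJ(\zeta)+o(k)} .
\end{equation}

\emph{The variance.} Take $v=h^d=e^{-kz(h)/\beta}$. By \eqref{eqZeta} and \eqref{eqChernoff}, we have $p(v)\le C(\log n)^{d/2}/(nh^d)$. Hence
\[
p(v)+nv\,p(v)^2\le C\frac{(\log n)^d}{nh^d}\le Cn^{-\frac{2s}{2s+d}} .
\]
The inequality $-\log\zeta\le(\zeta^{-1}-\zeta)/2$, together with $\zeta>z_1$, gives
\[
J(\zeta)\le\frac{(1-\zeta)^2}{2\zeta}\le\frac{1-\zeta}{4\beta}.
\]
So $\gamma=\Psi(\zeta)+2J(\zeta)$ is smaller than $1/\beta$, and we may use it in Proposition \ref{PropIso}. Then $n\rho^d\to0$ and $(n\rho^d)^{2/3}\log n=e^{-\frac43kJ(\zeta)+o(k)}$. This term is negligible by \eqref{eqScales}.

\emph{The bias.} Take $g=Q_hm$, so that $\|m-g\|^2\le Ch^{2s}$. Let $\ell_0$ be the largest dyadic mesh with $z(\ell_0)\ge z_0$. For large $n$ we have $\ell_0>h$ and
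\begin{equation}\label{eqTele}
g=Q_{\ell_0}m+\sum_{h\le\ell<\ell_0}(Q_\ell m-Q_{2\ell}m),
\end{equation}
where the sum runs over $O(k)$ dyadic meshes. By \eqref{eqApprox} and Proposition \ref{PropSpline}(i),
\[
\|g\|_K\le C\,\Gamma(\ell_0)^{1/2}+C\sum_{h\le\ell<\ell_0}\ell^s\,\Gamma(\ell)^{1/2}.
\]
Now $\Gamma(\ell_0)=e^{k\Psi(z_0)+o(k)}$, while
\[
h^{2s}\Gamma(h)\asymp nh^{2s}=h^{-d}n^{o(1)}=e^{k\zeta/\beta+o(k)}.
\]
By \eqref{eqZeta}, it follows that $\Gamma(\ell_0)\le e^{-ck}h^{2s}\Gamma(h)$. The function $\log(\ell^{2s}\Gamma(\ell))$ is convex in $\log(1/\ell)$, so it lies below its chord between $\ell_0$ and $h$. The term of the sum with $\ell=2^ih$ is therefore at most $e^{-ci}h^s\Gamma(h)^{1/2}$, for some $c>0$. Summing, we get $\|g\|_K^2\le Cnh^{2s}$.

Proposition \ref{PropRisk} now bounds the risk by $Ch^{2s}\log n+Cn^{-2s/(2s+d)}$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmWindow}]
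In both cases $\kappa>\beta$. We use Proposition \ref{PropIso} with $\gamma\in(1/\kappa,1/\beta)$, so that $n\rho^d$ is polynomially small in $n$.

(i) Choose $z\in[z_1,1)$ with $\Psi(z)>1/\kappa$, and put $v=e^{-kz/\beta}$. By \eqref{eqChernoff},
\[
p(v)+nv\,p(v)^2\le Ce^{-kJ(z)}\bigl(1+ne^{-k\Psi(z)}\bigr)\le Ce^{-kJ(z)} .
\]
Let $\ell$ be the largest dyadic mesh with $z(\ell)\ge z_*$. Let $g\in\mathcal S_\ell$ vanish at the nodes within distance $\sqrt\ell$ of the boundary and agree with $m$ at the other nodes. By \eqref{eqApprox} and Proposition \ref{PropSpline}(i),
\[
\|m-g\|^2\le C(\ell^{2s}+\sqrt\ell),\qquad\frac{\|g\|_K^2}n\le\frac{Ck^{d/2}(1+1/\beta)^k}n .
\]
Every term in Proposition \ref{PropRisk} is thus polynomially small.

(ii) Write $\hat m_n=\sum_ia_iK(\cdot,X_i)$ and $c_A=\sum_{X_i\in A}a_i$. With expectations over the partition only, we have $\hat m_n(x)=\E c_{A(x)}$, and so
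\[
\hat m_n(x)^2\le\E|A(x)|\cdot\E\bigl[c_{A(x)}^2/|A(x)|\bigr].
\]
We integrate in $x$ and use \eqref{eqForm}, Proposition \ref{PropVol} and Lemma \ref{LemIso}:
\[
\|\hat m_n\|^2\le C(1+1/\beta)^{-k}\|\hat m_n\|_K^2\le C(1+1/\beta)^{-k}\sum_iY_i^2/D_i .
\]
The expectation over the data is at most $Cn(1+1/\beta)^{-k}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRandom}]
The kernel is the connection function of the partition whose depth $j$ is uniform on $\{1,\dots,k\}$. Apply Proposition \ref{PropIso} with $\gamma=1/4$ to the depths $j\ge k/2$. It shows that this partition is isolating with $\delta=8^{-d}/4$ and $\rho^d=e^{-k/8}$. Thus $n\rho^d$ is smaller than any power of $1/n$. Proposition \ref{PropVol} with $\theta=1/2$ gives
\[
p(1/n)\le\frac1k\sum_{j=1}^k\min\bigl(1,C\sqrt n\,(4/5)^j\bigr)\le\frac{C\log n}k .
\]
With $v=1/n$, the second line in Proposition \ref{PropRisk} is therefore at most $C\log n/k$.

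Choose a dyadic $h\asymp n^{-1/(2s+d)}\sqrt{\log n}$ and a small fixed dyadic $\ell_0$. For $h\le\ell\le\ell_0$, let $j=\lfloor\beta d\log(1/\ell)\rfloor\le k$. The kernel $K-K_j^{(\beta)}/k$ is positive semidefinite. Proposition \ref{PropSpline}(i) at depth $j$, where $z(\ell)=1+O(1/j)$, then gives
\[
\|f\|_K^2\le k\|f\|^2_{K_j^{(\beta)}}\le Ck(\log n)^{d/2}\ell^{-d}\|f\|_\infty^2\qquad(f\in\mathcal S_\ell).
\]
We apply this to the $O(\log n)$ terms of \eqref{eqTele}, with $g=Q_hm$. Since $d\ge2s$,
\[
\|g\|_K^2\le Ck(\log n)^{d/2+2}h^{2s-d}\le Cnh^{2s}(\log n)^2 .
\]
The first line in Proposition \ref{PropRisk} is at most $Ch^{2s}(\log n)^3$, as required.
\end{proof}

\section{Rates and algorithms}\label{SecRates}

\subsection{Comparison of the rates}
For Lipschitz functions and the kernel $K_k^{(1)}$, the rates compare as follows.
\begin{itemize}
\item KeRF, Scornet \cite{S}: $n^{-2/(3d\log2+6)}(\log n)^2$.
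\item KeRF, Iakovidis and Arcozzi \cite{IA}: $n^{-2/(3d\log2+2)}\log n$.
\item Least-norm interpolation, $d\ge24$: $n^{-2/(d+2)}(\log n)^3$.
\item Minimax rate \cite{St}: $n^{-2/(d+2)}$.
\end{itemize}
The first two bounds are pointwise, for a uniform design and Gaussian noise. Ours concerns the integrated risk. The depth \eqref{eqDepth} is asymptotic to $\log n/\Psi(\zeta)$. For $s=1$ and $d=50$, this is about $1.25\log n$ when $\beta=1$ and $2.32\log n$ when $\beta=2$. All our statements are asymptotic, and our constants grow quickly with $d$.

\subsection{The restriction on the dimension}
The next result shows that in low dimension no depth in the window gives the minimax rate. Put
\[
a=\log\Bigl(1+\frac1\beta\Bigr),\qquad b=2\log\Bigl(1+\frac1{2\beta}\Bigr),\qquad\alpha_\beta=\frac{2(b-a)}{2a+b}.
\]
Numerically, $\alpha_1=0.1072\ldots$ and $\alpha_2=0.0649\ldots$

\begin{proposition}\label{PropLower}
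Let $d\ge3$, let $X$ be uniform, and let $m\equiv1$ and $\E[\epsilon^2\mid X]=\sigma^2>0$. If $K=K_k^{(\beta)}$ and $k/\log n\to\kappa>\beta$, then $\E\|\hat m_n-m\|^2\ge n^{-\alpha_\beta-o(1)}$.
\end{proposition}

\begin{proof}
Equality holds in \eqref{eqBV}, and Lemma \ref{LemIso} applies as in Theorem \ref{ThmWindow}.

\emph{The bias.} Add an independent point $X_0$ to the sample. Let $\tilde G$ be the enlarged Gram matrix, $H=\tilde G^{-1}$, and $\one$ the vector of ones. Block inversion gives $(H\one)_0=H_{00}e_0$, where $e_0=1-(Tm)(X_0)$. By exchangeability, Cauchy--Schwarz and Proposition \ref{PropVol},
\[
\E[H_{00}e_0]=\frac{\E\one^\top H\one}{n+1}\ge\frac{n+1}{\E\one^\top\tilde G\one}\ge\frac1{1+Cne^{-ak}} .
\]
Lemma \ref{LemIso} with $q=2$ gives $\E H_{00}^2\le\E D_0^{-2}\le C$. Therefore
\[
\E\|Tm-m\|^2=\E e_0^2\ge n^{-2(1-a\kappa)_+-o(1)} .
\]

\emph{The variance.} As in \cite{BLLT}, we treat one eigenfunction at a time. Let $(\lambda_j,\varphi_j)$ be the orthonormal eigenpairs of the integral operator of $K$, and let $y_j=(\varphi_j(X_i))_i$. Then $\|T\|_\HS^2=\sum_j\lambda_j^2|G^{-1}y_j|^2$. We have $\E|y_j|^2=n$ and $\E y_j^\top Gy_j=n(1+(n-1)\lambda_j)$. Jensen's inequality for $\nu\mapsto\nu^{-2}$, applied to the expected spectral measure of $G$ at $y_j/\sqrt n$, gives
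\[
\E\|T\|_\HS^2\ge\frac1n\sum_j\Bigl(\frac{n\lambda_j}{1+n\lambda_j}\Bigr)^2 .
\]
By Proposition \ref{PropSpline}(ii) and the min-max principle, at least $c\ell^{-d}$ eigenvalues exceed $c/\Gamma(\ell)$. For each fixed $z\in[z_1,1]$, it follows that
\[
\E\|T\|_\HS^2\ge n^{-1-o(1)}e^{kz/\beta}\min\bigl(1,ne^{-k\Psi(z)}\bigr)^2 .
\]

If $1/\kappa\le\Psi(z_1)$, take $z=z_1$. Since $2\Psi(z_1)-z_1/\beta=b$, the variance is at least $n^{-(b\kappa-1)-o(1)}$. The smaller of $b\kappa-1$ and $2(1-a\kappa)_+$ is at most $\alpha_\beta$.

Otherwise, take $z\in(z_1,1)$ with $\Psi(z)=1/\kappa$. The variance is then at least $n^{-J(z)/\Psi(z)-o(1)}$, and $J(z)/\Psi(z)\le J(z_1)/\Psi(z_1)$. The last number is less than $0.098$ for $\beta=1$ and less than $0.055$ for $\beta=2$.
\end{proof}

For Lipschitz functions, the window therefore misses the minimax rate when $3\le d\le16$ for $\beta=1$, and when $3\le d\le28$ for $\beta=2$. We do not settle the dimensions between these values and those of Theorem \ref{ThmMain}, nor the depths with $\kappa\le\beta$.

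\subsection{Boosting without stopping}
The same rates can be obtained from the trees themselves, without computing the kernel. The link between boosting with random trees and kernel gradient descent is known (see \cite{UBP}). Let $\mathcal P^0,\mathcal P^1,\dots$ be independent partitions with connection function $K$ and cells $A^t(x)$. For $K=K_k^{(2)}$, one can take ordinary uniform trees of depth $k$. Set $F_0=0$ and
\[
F_{t+1}(x)=F_t(x)+\eta\sum_{i:\,X_i\in A^t(x)}\bigl(Y_i-F_t(X_i)\bigr).
\]
Each leaf receives a multiple of the sum of its residuals, rather than of their mean. This is a gradient step for the leaf values.

\begin{corollary}
In the setting of Theorem \ref{ThmMain} or Theorem \ref{ThmRandom}, let $0<\eta\le n^{-3}$. Almost surely, $F_t$ converges uniformly to a function $F_\infty$ with $F_\infty(X_i)=Y_i$ for all $i$. The risk bound of the theorem holds for $F_\infty$.
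\end{corollary}

\begin{proof}
Condition on the data. Let $r_t=(Y_i-F_t(X_i))_i$, and let $M_t$ be the matrix with entries $\one_{X_j\in A^t(X_i)}$. Then $r_{t+1}=(I-\eta M_t)r_t$, with $0\preceq M_t\preceq nI$ and $\E M_t=G\succ0$. Hence
\begin{equation}\label{eqDescent}
|r_{t+1}|^2\le|r_t|^2-\eta\,r_t^\top M_tr_t .
\end{equation}
So $\E|r_t|^2$ decays geometrically and $\sum_t|r_t|<\infty$ almost surely. This proves the convergence and the interpolation property.

Let $f_t=(F_{t+1}-F_t)/\eta$. Its conditional mean given the past is $TGr_t$. Thus $F_t+Tr_t$ is a martingale in $L^2(\mu)$ that starts at $\hat m_n$ and tends to $F_\infty$. Its increments are $\eta(f_t-TM_tr_t)$. We have $\|f_t\|^2\le r_t^\top M_tr_t$ and $|M_tr_t|^2\le n\,r_t^\top M_tr_t$. Summing with the help of \eqref{eqDescent}, we obtain
\[
\E\bigl[\|F_\infty-\hat m_n\|^2\bigm|\text{data}\bigr]\le2\eta\bigl(1+n\|T\|_\HS^2\bigr)\sum_iY_i^2 .
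\]
By \eqref{eqStable} and \eqref{eqLD}, $\E\|T\|_\HS^2\le C\log n$. Since $\E[Y_i^2\mid X_1,\dots,X_n]\le L^2+\sigma^2$, the right-hand side has expectation at most $C\eta n^2\log n\le C\log n/n$.
\end{proof}

\section{Analysis of the kernel}\label{SecKernel}

\subsection{The volume of a cell}

\begin{proof}[Proof of Proposition \ref{PropVol}]
Given $(j_1,\dots,j_d)$, the sides of the cell are independent. It is enough to prove
\begin{equation}\label{eqLength}
\E|I_j(x)|^\theta\le\frac4\theta\Bigl(1+\frac\theta\beta\Bigr)^{-j}.
\end{equation}
This is trivial for $j=0$. For $\beta=1$ it follows from $|I_j(x)|\le U_1\cdots U_{j-1}$.

For $\beta=2$, conditioning on the first cut gives $\E|I_j(x)|^\theta=(\mathcal L^j1)(x)$, where
\[
\mathcal Lf(x)=\int_x^1u^\theta f\Bigl(\frac xu\Bigr)du+\int_{1-x}^1u^\theta f\Bigl(1-\frac{1-x}u\Bigr)du .
\]
Let $\psi(x)=(x(1-x))^{\theta/2}$. For $f=\psi$, the two integrals are $(1-x)\psi(x)/(1+\theta/2)$ and $x\psi(x)/(1+\theta/2)$. Hence $\mathcal L\psi=\psi/(1+\theta/2)$. Moreover,
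\[
\mathcal L1(x)=\frac{2-x^{1+\theta}-(1-x)^{1+\theta}}{1+\theta}\le\frac{1+2x(1-x)}{1+\theta}\le\frac{1+\psi(x)}{1+\theta}.
\]
Since $\mathcal L$ is positive and $\psi\le1$, induction gives
\[
\mathcal L^j1\le(1+\theta)^{-j}+\sum_{i=1}^j(1+\theta)^{-i}\Bigl(1+\frac\theta2\Bigr)^{i-j}\le\frac{2(1+\theta)}\theta\Bigl(1+\frac\theta2\Bigr)^{-j}.\qedhere
\]
\end{proof}

\subsection{Isolating a point}

\begin{proof}[Proof of Proposition \ref{PropIso}]
Fix $\gamma'\in(\gamma,1/\beta)$. For large $k$, with probability at least $1/2$, every $j_r$ is at least $\gamma k/(\gamma'd)$. Consider such a value $j$, for which $\rho\ge e^{-\gamma'j}$. We claim that, for $x\in[0,1]$ and $a,b\in(0,\rho]$,
\begin{equation}\label{eqOneDim}
\PP\bigl(I_j(x)\subset(x-a,x+b)\bigr)\ge\frac{ab}{8\rho^2}.
\end{equation}

Let $W'=U_1\cdots U_{j-2}$ if $\beta=1$, and $W'=|I_{j-2}(x)|$ if $\beta=2$. Choose $\theta\in(0,1]$ with $\gamma'\theta<\log(1+\theta/\beta)$. Markov's inequality and the moment bounds above give $\PP(W'\le\rho)\ge1/2$ for large $k$. We condition on $W'$ if $\beta=1$ and on $I_{j-2}(x)$ if $\beta=2$, and assume that $W'\le\rho$.

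For $\beta=2$, if $x-a$ is still in the cell, the next cut removes it with probability at least $a/\rho$. Similarly, the last cut removes $x+b$ with probability at least $b/\rho$.

For $\beta=1$, the pair $(UW,(1-U)W)$ has density $1/(W'(u+u'))\ge W'^{-2}$ on the triangle $\{u,u'>0,\ u+u'<W'\}$. This triangle contains $(0,W'/2)^2$. The conditional probability is thus at least
\[
\min(a/W',1/2)\min(b/W',1/2)\ge ab/(4\rho^2).
\]
This proves \eqref{eqOneDim}.

Now let $x\in[0,1]^d$. We may assume that $x\notin S$. Assign each $x'\in S$ to one pair $(r,\pm)$ such that $\pm(x'_r-x_r)=|x'-x|_\infty$. Let $a_{r,\pm}$ be the minimum of $\rho$ and the distances $|x'-x|_\infty$ of the points assigned to $(r,\pm)$. The cell $A(x)$ misses $S$ if its $r$-th side lies in $(x_r-a_{r,-},x_r+a_{r,+})$ for every $r$. By \eqref{eqOneDim} and independence, this has probability at least
\[
\frac{8^{-d}}2\prod_{r,\pm}\frac{a_{r,\pm}}\rho\ge\delta\prod_{x'\in S}\min\Bigl(1,\frac{|x'-x|_\infty}\rho\Bigr).\qedhere
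\]
\end{proof}

\subsection{Splines in $H_K$}
A hat function is the average of the indicators of intervals with uniformly distributed endpoints. To use \eqref{eqRep}, we need to know how often such intervals occur as cells.

Let $t=\log(1/\ell)$ with $\ell\le1/4$, and let $x\in[0,1]$ be a node. If $0<x<1$, consider the pair of distances from $x$ to the endpoints of $I_j(x)$, and call the uniform law on $(0,\ell)^2$ the \emph{reference law}. If $x\in\{0,1\}$, consider only the distance to the other endpoint, with the uniform law on $(0,\ell)$ as reference law.

\begin{lemma}\label{LemDensity}
For $j\ge2$, the law of these distances dominates $\pi_j(x)$ times the reference law, where, with $w=(x+\ell)(1-x+\ell)$,
\[
\pi_j(x)=\begin{cases}
\ell\,\dfrac{t^{j-1}}{(j-1)!}&\text{if }x\in\{0,1\},\\[3mm]
\dfrac\ell2\,\dfrac{(t-\log2)^{j-2}}{(j-2)!}&\text{if }0<x<1,\ \beta=1,\\[3mm]
\dfrac{\ell^2}w\,\dfrac{\bigl(\log\frac{w}{4\ell^2}\bigr)^{j-2}}{(j-2)!}&\text{if }0<x<1,\ \beta=2.
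\end{cases}
\]
\end{lemma}

\begin{proof}
A product of $j$ uniform variables has the nonincreasing density
\[
f_j(u)=(-\log u)^{j-1}/(j-1)!.
\]
This gives the first case. In the second case, the density at $(u,u')\in(0,\ell)^2$ is $f_{j-1}(u+u')/(u+u')\ge f_{j-1}(2\ell)/(2\ell)$.

For the third case we pass to continuous time, as in the one-dimensional Mondrian process \cite{RT}. Let the left distance start at $a_0=x$. From a value $a_i$, it jumps at rate $a_i$ to a value $a_{i+1}$ that is uniform on $(0,a_i)$. Let the right distance evolve independently in the same way, from $b_0=1-x$. The jump chain of the pair describes the successive cells of $x$. So the cell at depth $j$ has distances $(a_i,b_{j-i})$ when the pair visits that state. For different $i$, these events are disjoint.

Fix $1\le i\le j-1$ and put $i'=j-i$. Condition on the two sequences of values, and suppose that $a_i,b_{i'}<\ell$. Let $\tau$ and $\tau'$ be the times at which $a_i$ and $b_{i'}$ are reached. The state is visited if the side that arrives first waits for the other. Since that side jumps at rate less than $\ell$, the probability of this is at least
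\[
\E e^{-\ell|\tau-\tau'|}\ge\E e^{-\ell\tau}\,\E e^{-\ell\tau'}=\prod_{l=0}^{i-1}\frac{a_l}{a_l+\ell}\ \prod_{l=0}^{i'-1}\frac{b_l}{b_l+\ell}.
\]
The joint density of $(a_1,\dots,a_i)$ is $\prod_{l=0}^{i-1}a_l^{-1}$ on decreasing sequences, and likewise on the right. We integrate the intermediate values over $(\ell,x)$ and $(\ell,1-x)$. The contribution of $i$ to the density on $(0,\ell)^2$ is at least
\[
\frac1w\cdot\frac{\bigl(\log\frac{x+\ell}{2\ell}\bigr)^{i-1}}{(i-1)!}\cdot\frac{\bigl(\log\frac{1-x+\ell}{2\ell}\bigr)^{i'-1}}{(i'-1)!}.
\]
Summing over $i$ with the binomial theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropSpline}]
Write $z=z(\ell)$, so that $\beta dt=kz$. Let $\Omega$ be the event that $|j_r-k/d|\le\sqrt k$ for all $r$. Chebyshev's inequality gives $\PP(\Omega)\ge1/d$. On $\Omega$, each $j=j_r$ satisfies $j/t=\beta/z+O(k^{-1/2})$.

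\emph{One coordinate.} For such a $j$ and a node $x\in[0,1]$, put
\[
q(j)=e^{-\beta t}\frac{(\beta t)^j}{j!},\qquad\Delta(x)=\min(x,1-x)+\ell,\qquad u=-\log\Delta(x)\in[0,t].
\]
We claim that, for large $k$,
\begin{equation}\label{eqPi}
\pi_j(x)\ge c\,q(j)\,\Delta(x)^{0.99}\qquad\text{if }z\ge z_0\text{ or }u\le t/2 .
\end{equation}
Since $j\asymp t$, bounded changes of $j$ or of the logarithms in Lemma \ref{LemDensity} cost only constant factors. For $\beta=1$ this gives $\pi_j(x)\ge c\,q(j)$. For $\beta=2$, we have $\Delta(x)/2\le w\le\Delta(x)$ at interior nodes and $u=t$ at the two end nodes. In both cases,
\[
\pi_j(x)\ge c\,q(j)\,e^u\Bigl(1-\frac u{2t}\Bigr)^j .
\]
By convexity, $-\log(1-u/2t)$ is at most $(u/t)\log2$ on $[0,t]$, and at most $(2u/t)\log(4/3)$ on $[0,t/2]$. If $z\ge7/10$, then $(2/z)\log2<1.981$. If $z\ge2/3$, then $(4/z)\log(4/3)<1.73$. Under either condition of \eqref{eqPi}, we get $(1-u/2t)^j\ge e^{-1.99u}$ for large $k$. This proves the claim.

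Let $\omega_x$ be the Radon--Nikodym derivative of the reference law with respect to the law of the distances, evaluated at the observed distances. Then $0\le\omega_x\le1/\pi_j(x)$ and $\E\omega_x=1$. Hence
\[
\E\omega_x^2\le\frac1{\pi_j(x)},\qquad\E\bigl[\omega_x\one_{x'\in I_j(x)}\bigr]=\Bigl(1-\frac{|x'-x|}\ell\Bigr)_+\quad(x'\in[0,1]).
\]
When $\omega_x\ne0$, the cell $I_j(x)$ contains no node other than $x$.

\emph{The product partition.} For each node $x=(x_1,\dots,x_d)$, let $\omega_{x_r}$ be the weight just defined for the $r$-th factor of $\mathcal P$. If the cell $A(x)$ contains no other node, give it the coefficient
\[
c_{A(x)}=g(x)\,\frac{\one_\Omega}{\PP(\Omega)}\prod_{r=1}^d\omega_{x_r}.
\]
Give every other cell the coefficient $0$. The factors are independent given $(j_1,\dots,j_d)$, and the products of hat functions form the nodal basis of $\mathcal S_\ell$. Thus $\E c_{A(x')}=g(x')$ for every $x'\in[0,1]^d$. On $\Omega$, Stirling's formula gives
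\[
\prod_{r=1}^dq(j_r)=\frac{e^{-kz}(kz)^k}{k!}\cdot\frac{k!\,d^{-k}}{j_1!\cdots j_d!}\ge c\,k^{-1/2}e^{-kJ(z)}\,k^{-(d-1)/2}=\frac{c}{\ell^d\,\Gamma(\ell)} .
\]
Under each hypothesis of the proposition, \eqref{eqPi} applies to every coordinate of every node at which $g\ne0$. From \eqref{eqRep} we conclude that
\[
\|g\|_K^2\le C\,\Gamma(\ell)\,\ell^d\sum_{x\text{ node}}g(x)^2\prod_{r=1}^d\Delta(x_r)^{-0.99}.
\]
In one dimension, $\ell\sum_x\Delta(x)^{-0.99}\le C$, which gives (i). On $[1/4,3/4]^d$ the weights are bounded. Also $\ell^d\sum_xg(x)^2\le C\int g^2dx$, by the equivalence of norms on the multilinear functions of one cube. This gives (ii).
\end{proof}

\end{document}
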